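\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage[round]{natbib}

\theorembodyfont{\normalfont}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent Proof: }{\hfill Q.E.D.\par\medskip}
\newcommand{\db}{\mathrm{DB}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\Clin}{\mathcal{C}_{lin}}

\title{Evaluating Linear Chain Datalog Programs\\ in $O(N^{2.691})$ Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sato characterized the least model of a linear chain Datalog program over $N$ constants as the support of the least solution of a system of linear matrix equations. He solved certain types of these systems in $O(N^3)$ time, and left the efficient treatment of mutually recursive two-sided equations open.

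We compute the least model of every fixed program in his class in $O(N^{2.691})$ expected time, by a randomized algorithm that never errs. To our knowledge, the best earlier bounds for the class are cubic up to subpolynomial factors. Even for the special case of running an $N$-state nondeterministic automaton on a binary word of length $N$, the earlier exponent is about $2.80$.

The result extends to linear programs with predicates of arity at most $k$ and at most $k+1$ variables per clause, provided that the side literals of each clause have at most two variables each. For fixed $k\geq 2$ the exponent is below $k+\frac12+\frac1{4k-4}$, whereas grounding gives $k+1$. These numerical exponents use the current bounds for rectangular matrix multiplication. Strassen's algorithm already gives a polynomial improvement.
\end{abstract}

\section{Introduction}

Linear algebra offers a way to evaluate a logic program without inspecting its ground clauses one at a time. \citet{Sato17} developed this idea for a class $\Clin$ of Datalog programs. Their predicates are binary, their clause bodies are chains whose atoms may point in either direction, and each body has at most one recursive goal. His main theorem (Theorem~2 there) recovers the least Herbrand model by thresholding the least solution of a system of linear equations in $N\times N$ matrices. It yields $O(N^3)$ evaluation for tail recursive programs and for programs that lead to a single Sylvester equation. For the whole class his method takes $O(N^6)$ arithmetic operations.

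Symbolic methods evaluate every chain program in $O(N^3)$ time \citep{Yannakakis90}, and logarithmic factors can be saved \citep{Chaudhuri08,Majumdar26}. The question is therefore whether matrix operations lower the exponent for all of $\Clin$. Recently \citet{Jin26} did this for one problem expressible in the class. He decides in $O(N^{2.799841})$ randomized time whether an $N$-state nondeterministic finite automaton (NFA) accepts a binary word of length $N$.

In this paper we prove that every fixed program in $\Clin$ can be evaluated in expected time
\[
N^{(13-\sqrt5)/4+o(1)}=O(N^{2.691}).
\]
The output is exactly the family of 0-1 matrices described by Sato's theorem. We obtain it from integer matrix products, without computing the real solution of his equations. More generally, Theorem~\ref{thm:gen} treats a class $\mathcal C_k$ of linear programs for each $k\geq2$. These programs have arity at most $k$, at most $k+1$ variables per clause, at most two variables per side literal, and stratified negation. Their evaluation takes expected time $N^{\tau_k+o(1)}$, where
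\begin{equation}\label{eq:tau}
\tau_k=\frac{6k+1-\sqrt{(2k-1)^2-4}}{4}<k+\frac12+\frac1{4k-4}.
\end{equation}

The proof views evaluation as a search in a graph made of many copies of a few matrices. Fast multiplication helps when many copies are processed together, but a search may have a long sequence of rounds, each with little work. We first give a search procedure that needs few matrix--vector products however the work is spread over the rounds. We then reduce the number of rounds by adapting the shortcut constructions of \citet{JLS19} and \citet{ABPS26}.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:graph} introduces the graphs through an example, and Section~\ref{sec:eval} solves reachability in them. Section~\ref{sec:gen} derives the main theorem, and Section~\ref{sec:classes} applies it to particular classes of programs. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

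\section{Preliminaries}\label{sec:pre}

A program $\db$ consists of ground unit clauses, which are the input, and a fixed set of non-unit clauses. Variables range over constants $e_1,\ldots,e_N$. A \emph{layer} consists of the clauses defining one strongly connected component of the predicate dependency graph. Layers are sorted so that none depends on a higher one. A program is \emph{stratified} if every negated predicate belongs to a layer below that of the clause head. We write $\mbf M_{\db}$ for the model obtained by taking least models layer by layer. Without negation it is the least Herbrand model.

We work on a word RAM with $O(\log N)$-bit words. The notation $\Ot$ hides polylogarithmic factors. A running time $N^{\tau+o(1)}$ means $O(N^{\tau+\varepsilon})$ for every fixed $\varepsilon>0$. A \emph{Las Vegas} algorithm is a randomized algorithm whose output is always correct. The indicator vector of $U\subseteq\{1,\ldots,N\}$ is $\mbf 1_U$.

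Let $\MM(N,Q)\geq NQ$ be the time for multiplying an $N\times N$ 0-1 matrix by an $N\times Q$ 0-1 matrix over the integers. Let $\omega(\beta)$ be the exponent of matrix multiplication over $\mathbb Q$ with dimensions $N,N,N^\beta$, and put $\omega=\omega(1)$. The order of the three dimensions does not affect the exponent. A rational bilinear algorithm can be run modulo a prime larger than $N$ that divides none of its denominators, so $\MM(N,\lceil N^\beta\rceil)\leq N^{\omega(\beta)+o(1)}$. For numerical exponents we use the bound
\begin{equation}\label{eq:rect}
\omega(\beta)\leq 1+\beta+\frac1{4\beta}\qquad(\beta\geq 1/2)
\end{equation}
of \citet[Corollary~1.2]{Uznanski26}; see also \citet[Section~4.6]{ABZ26}.

\section{Datalog programs as matrix graphs}\label{sec:graph}

Consider the following program in $\Clin$:
\begin{align*}
r(x,z)&\leftarrow r_0(x,z)\\
r(x,z)&\leftarrow a_m(x,y)\wedge r(y,w)\wedge b_m(w,z)\qquad(m=1,2).
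\end{align*}
Sato's equation for it is
$\tilde{\mbf R}=\epsilon(\mbf R_0+\mbf A_1\tilde{\mbf R}\mbf B_1+\mbf A_2\tilde{\mbf R}\mbf B_2)$,
which has one term more than a discrete Sylvester equation. Split each recursive clause in two:
\[
s_m(x,w)\leftarrow a_m(x,y)\wedge r(y,w),\qquad
r(x,z)\leftarrow s_m(x,w)\wedge b_m(w,z).
\]
For a fixed $x$, the second clause leads from $s_m(x,e_i)$ to $r(x,e_j)$ exactly when $(\mbf B_m)_{ij}=1$. Its ground instances thus form $N$ copies of one bipartite graph, and the same holds for the first clause. Evaluation is reachability in a graph with $O(N^2)$ vertices, whose $O(N^3)$ edges are described by four matrices.

Accordingly, a \emph{matrix graph} $G$ is a directed graph on $n$ vertices given by
\begin{itemize}
\item a list $E$ of \emph{explicit edges}, each of length $0$,
\item a constant number of $N\times N$ 0-1 matrices, and
\item a family of pairwise vertex-disjoint \emph{blocks}. A block consists of one of the matrices $\mbf A$, sets $I,J\subseteq\{1,\ldots,N\}$, and distinct vertices $t_i$ $(i\in I)$ and $h_j$ $(j\in J)$, called \emph{tails} and \emph{heads}. It has a \emph{matrix edge} $t_i\to h_j$ of length $1$ whenever $\mbf A_{ij}=1$.
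\end{itemize}
We assume that $N\leq n\leq N^{O(1)}$ and that $n$ is sufficiently large. Within a block we identify tails and heads with their indices. Whether a matrix edge joins two given vertices can be tested in constant time.

Three operations preserve this form. We may reverse all edges, which transposes the matrices. We may delete vertices. We may also label the vertices and delete all edges between different labels, which splits each block into blocks with the same matrix.

Distances refer to the lengths above. The \emph{out-ball} of radius $\rho$ around $p$ is $\{v:\dist(p,v)\leq\rho\}$, and the \emph{in-ball} is $\{v:\dist(v,p)\leq\rho\}$. Radius $\infty$ admits all finite distances.

\section{Evaluation with batched matrix products}\label{sec:eval}

Throughout this section, fix an integer $d$ with $2\leq d\leq n$ and put
\[
Q=\lceil\sqrt{n/d}\,\rceil .
\]

\subsection{Searching}

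\begin{lemma}\label{lem:search}
Let a matrix graph, a set of sources and a radius $\rho\leq\infty$ be given. Suppose that every vertex lies in at most $\mu$ of the out-balls of radius $\rho$ around the sources, where $\mu\geq1$. Let $\Delta$ be the largest distance from a source to a vertex of its ball. Then all these balls can be computed deterministically in time
\[
\Ot\big(\mu(nd+|E|)+(\Delta+\mu Q)\,\MM(N,Q)\big).
\]
The same holds for in-balls.
\end{lemma}

\begin{proof}
A \emph{request} asks for the product of one of the matrices, or its transpose, with a 0-1 vector. We first count the requests and the other work, and then explain how requests are answered.

In each block with more than $d$ heads, partition the heads into $\lceil|J|/d\rceil$ groups of size at most $d$. Make these groups the leaves of a balanced binary tree. For a node $x$, let $J_x$ be the set of heads below it, and request $\mbf A\mbf 1_{J_x}$. There are $O(n/d)$ such initial requests. Their answers are shared by all searches.

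Each search maintains its own set of visited vertices. Let $U_x$ be the set of heads in $J_x$ that it has not visited. For each node $x$, the search keeps a list $Z_x\subseteq J_x\setminus U_x$ and the vector $\mbf a_x=\mbf A\mbf 1_{U_x\cup Z_x}$. Initially $Z_x$ is empty and $\mbf a_x$ is the shared vector. When a head is visited, it is appended to the lists of the $O(\log n)$ nodes above it. The private data are kept in balanced search trees and created only when they first differ from the initial data. Vectors are accessed through pointers. The number of unvisited heads in $J_x$ adjacent to $t_i$ is
\begin{equation}\label{eq:count}
(\mbf a_x)_i-\sum_{j\in Z_x}\mbf A_{ij}.
\end{equation}

Round $t$ of a search visits the vertices at distance exactly $t$. Round $0$ follows explicit edges from the source. A later round begins by \emph{refreshing} every node with $|Z_x|\geq d$: it requests $\mbf a_x:=\mbf A\mbf 1_{U_x}$ and empties $Z_x$. Next, it considers each block whose set $F$ of tails visited in the previous round is nonempty. It visits the unvisited heads adjacent to $F$ by the first applicable rule below.
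\begin{enumerate}
\item[(a)] If the block has at most $d$ heads, scan them for each tail in $F$.
\item[(b)] If $|F|\geq d$, request $\mbf A^T\mbf 1_F$ and read off the heads.
\item[(c)] Otherwise take the tails in $F$ one by one. For each, descend from the root through the nodes where (\ref{eq:count}) is positive, scan the leaves so reached, and then visit the heads found.
\end{enumerate}
Finally, the round follows explicit edges from newly visited vertices as far as possible. The search stops after round $\rho$ or after a round that visits nothing.

Consider one application of (c), and suppose it finds $g$ heads in total. A tail that finds $f$ heads examines $O(1+f\log n)$ nodes, because every node with a positive count lies above one of these heads. Each list has fewer than $d$ entries from earlier rounds, and each of the $g$ new heads occurs in $O(\log n)$ lists. So this tail costs $\Ot(d(1+f)+g)$. Since $|F|<d$, the whole application costs $\Ot(d(|F|+g))$.

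A search that visits $b$ vertices therefore spends $\Ot(db)$ time on (a), (c) and list maintenance. It makes at most $b/d$ requests in (b). It makes $O((b/d)\log n)$ refresh requests, since each removes at least $d$ list entries. The sizes of all balls sum to at most $\mu n$, and each explicit edge is examined by at most $\mu$ searches. In total we have $\Ot(\mu n/d)=\Ot(\mu Q^2)$ requests and $\Ot(\mu(nd+|E|))$ other work.

All requests of a round are determined when that round begins. Run the unfinished searches in lockstep, and group the requests of each round by matrix. Then $y$ requests need $O(1+y/Q)$ products of dimensions $N,N,Q$. There are at most $\Delta+2$ rounds, so $\Ot(\Delta+\mu Q)$ products suffice. Forming and reading the vectors costs $\Ot(\mu Q^2N)$, which is within the bound because $\MM(N,Q)\geq NQ$. For in-balls, reverse the graph.
\end{proof}

\subsection{Shortening paths}

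We now add explicit edges so that $\Delta$ becomes about $Q$. Put
\begin{gather*}
\kappa=2^{\lceil\sqrt{\log_2n}\rceil},\qquad
L=\lceil\log_\kappa n\rceil,\qquad
\lambda=\lceil40\ln n\rceil,\\
D=24L\,3^L\kappa Q,\qquad W=16LD\kappa\lambda,\\
q_i=\min\{1,\kappa^{i+1}/n\}\quad(-1\leq i<L),\qquad
R_i=(L-i)(W+D)\quad(0\leq i\leq L).
\end{gather*}
The numbers $\kappa,\lambda,3^L$ are $n^{o(1)}$, so $D$ and $R_0$ are $Qn^{o(1)}$. Also $q_{-1}=1/n$, $q_{L-1}=1$ and $q_i\leq\kappa q_{i-1}$. Call level $i\geq0$ \emph{early} if $q_i\leq1/d$, and \emph{late} otherwise.

A \emph{pass} starts from $G_0=G$ and performs the following steps at levels $i=0,\ldots,L-1$.
\begin{enumerate}
\item Make each vertex of $G_i$ a \emph{pivot} independently with probability $q_i$. Independently choose $\rho$ uniformly from the $W$ integers with $R_{i+1}+D<\rho\leq R_i$.
\item By Lemma~\ref{lem:search}, compute for every pivot $p$ its out-ball $B^+(p)$ and in-ball $B^-(p)$ of radius $\rho$ in $G_i$. Record the edges $p\to v$ for $v\in B^+(p)$, and $v\to p$ for $v\in B^-(p)$. Give each vertex $v$ the \emph{label}
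\[
\big(\{p:v\in B^+(p)\},\ \{p:v\in B^-(p)\}\big).
\]
\item At an early level, delete each vertex that lies in both balls of some pivot. At a late level, test all pairs of vertices within each pivot ball and record every matrix edge so found. Then delete all vertices of these balls.
\item Let $G_{i+1}$ consist of the remaining vertices and the edges of $G_i$ between those with equal labels.
\end{enumerate}
At the end of the pass, all recorded edges are added to $G$ as explicit edges, without duplicates. Each joins a vertex to one already reachable from it. So a pass preserves reachability and increases no distance. Every $G_i$ is a matrix graph, and $G_L$ is empty because pivots are deleted.

The analysis uses the following counting argument twice. Arguments of this type are due to \citet{Fineman18} and \citet{JLS19}.

\begin{lemma}\label{lem:elim}
Let a finite set $X$ carry a relation ``eliminates'' such that for all $u,w\in X$, including $u=w$, at least one of the two eliminates the other. Sample each element independently with probability $q>0$. Let $Y$ count the elements that no sampled element eliminates. Then $\mathbb E\,Y\leq2/q$, and $\Pr[Y>2z]\leq|X|e^{-qz}$ for every $z>0$.
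\end{lemma}

\begin{proof}
If $m\geq1$ elements have at most $z$ eliminators each, counting pairs among them gives $m(m+1)/2\leq mz$, so $m<2z$. Hence the $j$-th smallest number of eliminators is at least $j/2$, and $\mathbb E\,Y\leq\sum_{j\geq1}e^{-qj/2}\leq2/q$. If $Y>2z$, some element with more than $z$ eliminators has none of them sampled. A union bound finishes the proof.
\end{proof}

Call $G_i$ \emph{regular} if all its in-balls and out-balls of radius $R_i$ have at most $\lambda/q_{i-1}$ vertices.

\begin{lemma}\label{lem:regular}
With probability at least $1-n^{-10}$, the following holds at every level $i<L$. The graph $G_i$ is regular, and each vertex lies in at most $6\kappa\lambda$ pivot balls of each direction.
\end{lemma}

\begin{proof}
The graph $G_0$ is regular. Fix $G_i$, the radius $\rho$ and a vertex $v$. Let $X$ be the out-ball of radius $R_{i+1}$ around $v$ in $G_i$. For $u,w\in X$, say that $w$ eliminates $u$ if, in $G_i$, either $\dist(u,w)>\rho$, or both $\dist(u,w)\leq\rho$ and $\dist(w,u)\leq\rho$. This relation satisfies the hypothesis of Lemma~\ref{lem:elim}.

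Suppose a pivot $w$ eliminates $u$. In the first case $B^-(w)$ contains $v$ but not $u$, so their labels differ. In the second case $u$ is deleted. Either way, $v$ does not reach $u$ in $G_{i+1}$. Apply Lemma~\ref{lem:elim} with $z=\lambda/(2q_i)$. The probability that $v$ remains and its out-ball of radius $R_{i+1}$ in $G_{i+1}$ has more than $\lambda/q_i$ vertices is at most $ne^{-\lambda/2}$. In-balls are symmetric.

If $v\in B^+(p)$, then $p$ lies in the in-ball of radius $R_i$ around $v$. When $G_i$ is regular, that ball contains at most $\kappa\lambda$ pivots in expectation. By Chernoff's bound, it contains more than $6\kappa\lambda$ with probability at most $2^{-6\kappa\lambda}$. The other direction is again symmetric. The total failure probability is at most $2nL(ne^{-\lambda/2}+2^{-6\kappa\lambda})\leq n^{-10}$.
\end{proof}

\begin{lemma}\label{lem:halve}
If the distance from one vertex to another is at most $D$ before a pass, then its expectation after the pass is at most $D/2$.
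\end{lemma}

\begin{proof}
Fix a simple path $P$ of length at most $D$ between the two vertices. We define a tree of \emph{segments}. A segment at level $i$ is a subpath of $P$ contained in $G_i$. The root, at level $0$, is $P$.

A segment $S$ at level $i$ is \emph{broken} if, for some pivot $p$ of that level, $B^+(p)\cap S$ is not a suffix of $S$ or $B^-(p)\cap S$ is not a prefix of $S$. Empty prefixes and suffixes are allowed. An unbroken segment is \emph{bridged} if both balls of some pivot meet it. Broken and bridged segments have no children. The children of any other segment $S$ are as follows.
\begin{itemize}
\item At an early level, they are the maximal runs of vertices of $S$ with equal labels. No vertex of $S$ is deleted, since $S$ is not bridged. Along $S$ the first component of the label only grows and the second only shrinks, so distinct children have distinct labels.
\item At a late level, the pivot balls cover a prefix and a suffix of $S$. The rest of $S$, if nonempty, is its only child.
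\end{itemize}
In both cases the children are paths in $G_{i+1}$.

\medskip\noindent\emph{The new distance.}
Suppose that no segment is broken. A bridged segment can be replaced by two recorded edges through a pivot, of total length $0$. Any other segment at an early level consists of its children and the edges joining consecutive children. For any other segment at a late level, the covered prefix lies in a single ball, and so does the covered suffix. All their edges are therefore available with length $0$ after the pass, and at most two further edges lie outside the child. It follows that the new distance is at most three times the number of segments.

\medskip\noindent\emph{The probability of a break.}
If a segment at level $i$ is broken, there are a pivot $p$ and an edge $u\to v$ of $P$ in $G_i$ such that, in $G_i$,
\[
\dist(p,u)\leq\rho<\dist(p,v)\qquad\text{or}\qquad\dist(v,p)\leq\rho<\dist(u,p).
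\]
The edge must then have length $1$, and $\rho$ must equal $\dist(p,u)$ or $\dist(v,p)$, respectively. Given a regular $G_i$ and the edge, each alternative has at most $\lambda/q_{i-1}$ candidates $p$. Each candidate causes it with probability at most $q_i/W$. The path $P$ has at most $D$ edges of length $1$. By Lemma~\ref{lem:regular},
\begin{equation}\label{eq:break}
\Pr[\text{some segment is broken}]\leq\frac{2LD\kappa\lambda}{W}+n^{-10}\leq\frac14 .
\end{equation}

\medskip\noindent\emph{The number of segments.}
For a segment $S$ at level $i$, let $s(S)$ count the vertices of $G_i$ that reach $S$, or are reached from $S$, within distance $R_i$ in $G_i$. Let $\alpha_i$ be the expected number of segments at level $i$, and let $\sigma_i$ be the expected sum of their values $s(S)$. We claim that, at an early level $i$,
\begin{equation}\label{eq:rec}
\alpha_{i+1}\leq\alpha_i+q_i\sigma_i,\qquad \sigma_{i+1}\leq4\alpha_i/q_i .
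\end{equation}
Condition on the earlier levels and on $\rho$, and fix a segment $S=(v_1,\ldots,v_m)$ at level $i$. If $S$ has children, each pivot causes at most one change of label along $S$. Only pivots among the $s(S)$ vertices above can cause a change. This gives the first inequality.

For the second, let $X$ be the set of vertices that reach $S$ within distance $R_{i+1}$ in $G_i$. For $u\in X$, let $f(u)$ be the least $j$ with $\dist(u,v_j)\leq R_{i+1}$. Say that $u$ \emph{survives} if it reaches a child of $S$ within distance $R_{i+1}$ in $G_{i+1}$. A survivor has the label of that child. So it reaches only one child, and it has the label of some $v_j$ with $j\geq f(u)$.

Say that $w$ eliminates $u$ if $u$ never survives when $w$ is a pivot. To check the hypothesis of Lemma~\ref{lem:elim}, take $u,w\in X$ with $f(w)\leq f(u)$. Distances below are in $G_i$.
\begin{itemize}
\item Suppose $\dist(w,u)>\rho$ and $w$ is a pivot. Since $\rho>R_{i+1}+D$, the ball $B^+(w)$ contains every $v_j$ with $j\geq f(w)$. It does not contain $u$. Thus $w$ eliminates $u$.
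\item Suppose $\dist(w,u)\leq\rho$ and $u$ is a pivot. The ball $B^+(u)$ meets $S$. If $S$ has children, $B^-(u)$ therefore misses $S$. But $B^-(u)$ contains $w$, so no vertex of $S$ has the label of $w$. Thus $u$ eliminates $w$. This case includes $u=w$.
\end{itemize}
The expected number of survivors is hence at most $2/q_i$. Reversing all edges gives the same bound for the vertices reached from the children. Summing over $S$ proves (\ref{eq:rec}).

Let $\ell$ be the number of early levels. Then $\kappa^\ell\leq n/d\leq Q^2$. We have $\alpha_0=1$, $\alpha_1\leq1+\kappa$, and, by (\ref{eq:rec}),
\[
\alpha_i\leq\alpha_{i-1}+4\kappa\alpha_{i-2}\qquad(2\leq i\leq\ell).
\]
Induction gives $\alpha_i\leq\kappa(3\sqrt\kappa)^i\leq3^L\kappa Q$ for $i\leq\ell$. Late levels do not increase the number of segments, and level $L$ has none. So the expected total is at most $L3^L\kappa Q=D/24$.

If a segment is broken, the new distance is still at most $D$. By (\ref{eq:break}), its expectation is at most $3D/24+D/4\leq D/2$.
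\end{proof}

\begin{theorem}\label{thm:reach}
Let $G$ be a matrix graph with $n$ vertices and $O(n)$ explicit edges. A Las Vegas algorithm computes the vertices reachable from a given source in expected time
\begin{equation}\label{eq:time}
n^{o(1)}\big(nd+Q\cdot\MM(N,Q)\big).
\end{equation}
\end{theorem}

\begin{proof}
Perform $T=\lceil11\ln n\rceil$ passes in succession. Then apply Lemma~\ref{lem:search} to the source with radius $\infty$. The output is always correct, because passes preserve reachability.

Suppose the event of Lemma~\ref{lem:regular} holds in every pass. At each level the pivot balls have total size at most $12\kappa\lambda n$. At a late level each has at most $\lambda/q_{i-1}\leq\kappa\lambda d$ vertices. Testing pairs and recording edges thus take $n^{1+o(1)}d$ time in all, and $|E|\leq n^{1+o(1)}d$ throughout. Sorting labels and forming the graphs $G_i$ fit within the same bound. The searches in the passes have $\mu\leq6\kappa\lambda$ and $\Delta\leq R_0=Qn^{o(1)}$. By Lemma~\ref{lem:search}, all passes together take time (\ref{eq:time}).

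For arbitrary random choices we still have $\mu\leq n$, $|E|\leq n^2$, and ball sizes and finite distances at most $n$. The entire algorithm then exceeds (\ref{eq:time}) by a factor of at most $n^3$. So the exceptional event, of probability at most $Tn^{-10}$, does not affect the expected bound.

It remains to bound $\Delta$ in the last search. Let $v$ be reachable, at current distance $\delta$ from the source. Put $Y_v=\delta$ if $\delta>2D$, and $Y_v=0$ otherwise. If $\delta>2D$, cut a shortest path into $\lceil\delta/D\rceil$ paths of length at most $D$. By Lemma~\ref{lem:halve}, the expected distance after the next pass is at most $(\delta+D)/2\leq3\delta/4$. Distances never increase, so every pass multiplies $\mathbb E\,Y_v$ by at most $3/4$. After $T$ passes, $\mathbb E\,Y_v\leq n(3/4)^T\leq n^{-2}$. Hence
\[
\mathbb E\,\Delta\leq2D+\sum_v\mathbb E\,Y_v\leq2D+1,
\]
and the last search also takes expected time (\ref{eq:time}).
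\end{proof}

\section{Generalization}\label{sec:gen}

We now extend the translation of Section~\ref{sec:graph} to higher arities. For $k\geq2$, a stratified program belongs to $\mathcal C_k$ if
\begin{itemize}
\item every predicate has arity at most $k$,
\item every clause has at most $k+1$ distinct variables, and
\item every body consists of at most one positive \emph{principal atom} and any number of \emph{side literals}. A side literal may be positive or negative, has its predicate in a layer below that of the clause head, and contains at most two distinct variables.
\end{itemize}
Mutual recursion is unrestricted, and bodies need not be chains. Grounding evaluates such a program in $O(N^{k+1})$ time. If arity $k+1$ were allowed, the model itself could have $N^{k+1}$ atoms.

\begin{lemma}\label{lem:translate}
Consider a layer of a fixed program in $\mathcal C_k$, and suppose the lower layers are computed. Evaluating the layer reduces to single-source reachability in a matrix graph with $O(N^k)$ vertices and explicit edges. For any fixed $\beta\geq(k-1)/2$, the graph can be built in time $O(N^k)+N^{\beta+\omega(\beta)+o(1)}$.
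\end{lemma}

\begin{proof}
Take a source $\top$ and one vertex for every ground atom. Add explicit edges from $\top$ to the unit clauses of the layer and to the true atoms of lower layers.

Consider a non-unit clause of the layer. Add unused variables until it has $k+1$. If it has no principal atom, let $\top$ serve as one. The clause head omits some variable $x$, and the principal atom omits some variable $y$.

Suppose first that we can choose $x\neq y$. Let $\mbf A_{ij}=1$ if all side literals containing both $x$ and $y$ hold for $x=e_i$, $y=e_j$, and let $\mbf A_{ij}=0$ otherwise. These literals contain no other variable. For each assignment to the other $k-1$ variables, create a block on new vertices with matrix $\mbf A$. Include $t_i$ if the side literals not containing $y$ hold for $x=e_i$. Include $h_j$ if those not containing $x$ hold for $y=e_j$. Add an explicit edge to $t_i$ from the corresponding instance of the principal atom. Add one from $h_j$ to the corresponding instance of the clause head. The three-edge paths through these blocks correspond exactly to the ground instances whose side literals are true.

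Otherwise the clause head and the principal atom contain the same $k$ variables $w_1,\ldots,w_k$, and both omit $x$. Let $\mbf A_{ij}$ be the truth value of the conjunction of the side literals containing both $w_k$ and $x$, for $w_k=e_i$ and $x=e_j$. For each assignment to $w_1,\ldots,w_{k-1}$, let $\mbf b_j$ be the truth value of the conjunction of the side literals not containing $w_k$, for $x=e_j$. Now set $w_k=e_i$. Some value of $x$ satisfies all side literals exactly when $(\mbf A\mbf b)_i>0$ and the side literals not containing $x$ hold. In that case, add an explicit edge from the instance of the principal atom to that of the clause head. The $N^{k-1}\leq N^{2\beta}$ vectors $\mbf b$ require $O(N^\beta)$ products of dimensions $N,N,\lceil N^\beta\rceil$.

Each clause contributes at most one matrix and $O(N^k)$ vertices and explicit edges. By induction on derivations in one direction, and on paths in the other, an atom of the layer is derivable if and only if it is reachable from $\top$.
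\end{proof}

\begin{theorem}\label{thm:gen}
Fix $k\geq2$ and the non-unit clauses of a program $\db\in\mathcal C_k$. For every fixed $\beta$ with $(k-1)/2\leq\beta<k/2$, a Las Vegas algorithm computes $\mbf M_{\db}$ in expected time
\begin{equation}\label{eq:main}
N^{\max\{2k-2\beta,\ \beta+\omega(\beta)\}+o(1)} .
\end{equation}
In particular, $\mbf M_{\db}$ can be computed in expected time $N^{\tau_k+o(1)}$, with $\tau_k$ as in (\ref{eq:tau}). The first values satisfy
\[
\tau_2<2.691,\qquad\tau_3<3.605,\qquad\tau_4<4.573 .
\]
\end{theorem}

\begin{proof}
Process the constantly many layers in ascending order. For each, build the graph of Lemma~\ref{lem:translate} and add isolated vertices so that $N^k\leq n=O(N^k)$. Apply Theorem~\ref{thm:reach} with $d=\lceil n/N^{2\beta}\rceil$. Then $2\leq d\leq n$, $nd=O(N^{2k-2\beta})$ and $Q\leq\lceil N^\beta\rceil$. This proves (\ref{eq:main}).

Now take
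\[
\beta=\frac{2k-1+\sqrt{(2k-1)^2-4}}8,
\qquad\text{so that}\qquad 4\beta+\frac1{4\beta}=2k-1 .
\]
Since $4\beta>1$, we have $2k-2<4\beta<2k-1$. So $\beta$ is admissible and (\ref{eq:rect}) applies. It gives
\[
\beta+\omega(\beta)\leq1+2\beta+\frac1{4\beta}=2k-2\beta=\tau_k .
\]
Finally, $\tau_k=k+\frac12+\frac1{8\beta}$, which yields the inequality in (\ref{eq:tau}).
\end{proof}

The polynomial saving does not depend on (\ref{eq:rect}). Cutting matrices into squares gives $\omega(\beta)\leq2+(\omega-2)\beta$ for $\beta\leq1$, and $\omega(\beta)\leq\omega+\beta-1$ for $\beta\geq1$. Take $\beta=2/(\omega+1)$ if $k=2$, and $\beta=k/2-(\omega-1)/4$ if $k\geq3$. The exponent in (\ref{eq:main}) is then at most
\[
\frac{4\omega}{\omega+1}\quad(k=2),\qquad\qquad k+\frac{\omega-1}2\quad(k\geq3).
\]
Both are below $k+1$ as soon as $\omega<3$. For $k=2$, Strassen's bound $\omega\leq\log_27$ gives an exponent below $2.95$.

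\section{Particular classes of programs}\label{sec:classes}

\subsection{Linear chain class}

\begin{proposition}\label{prop:clin}
For every fixed program in $\Clin$, a Las Vegas algorithm computes the least Herbrand model in $O(N^{2.691})$ expected time.
\end{proposition}

\begin{proof}
While a body has more than two atoms, replace two adjacent atoms by a fresh binary predicate on their outer variables, and define that predicate by their conjunction. Each resulting clause has at most three variables and at most one recursive goal. Taking that goal as the principal atom puts the program in $\mathcal C_2$. The original predicates keep their meaning, so Theorem~\ref{thm:gen} applies.
\end{proof}

This covers Sato's tail recursive, transposed and two-sided classes with arbitrary mutual recursion. Since a linear context-free grammar is a linear chain program, it also solves all-pairs reachability for every fixed linear context-free language on graphs with $N$ vertices.

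\subsection{Products of automata}

\begin{proposition}\label{prop:nfa}
Fix $k\geq2$ and an alphabet. A Las Vegas algorithm decides in expected time $N^{\tau_k+o(1)}$ whether $k$ NFAs with at most $N$ states each accept a common word. In particular, acceptance of a word of length $O(N)$ by an $N$-state NFA over a fixed alphabet takes $O(N^{2.691})$ expected time.
\end{proposition}

\begin{proof}
As in \citet{CR26}, we let the automata move one at a time. Let $\delta_{a,i}$ be the transition relation of the $i$-th automaton on letter $a$. Use $k$-ary predicates $r_{a,i}$ for $0\leq i\leq k$, where every $r_{a,0}$ and $r_{a,k}$ denotes one predicate $r$. The clauses are
\begin{align*}
r(x_1,\ldots,x_k)&\leftarrow \mathit{init}_1(x_1)\wedge\cdots\wedge\mathit{init}_k(x_k)\\
r_{a,i}(x_1,\ldots,x_{i-1},y,x_{i+1},\ldots,x_k)&\leftarrow r_{a,i-1}(x_1,\ldots,x_k)\wedge\delta_{a,i}(x_i,y).
\end{align*}
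This program is in $\mathcal C_k$, and $r$ contains exactly the tuples of states reachable on a common word. Scan it for a tuple of final states. For acceptance, take $k=2$ and let the second automaton accept only the given word.
\end{proof}

\subsection{Non-linear programs with bounded proofs}

Sato also raised the problem of non-linear recursion. The standard linearization \citep{UVG88,EKL10} extends Theorem~\ref{thm:gen} to it, at a cost logarithmic in the size of proofs.

\begin{proposition}\label{prop:nonlin}
Fix a negation-free program $\db$, not necessarily linear, with arity at most two and at most three variables per clause. Suppose every atom of $\mbf M_{\db}$ has a proof tree with at most $2^h$ leaves, where $h\geq0$ is an integer. A Las Vegas algorithm, which need not know $h$, computes $\mbf M_{\db}$ in $O((h+1)N^{2.691})$ expected time.
\end{proposition}

\begin{proof}
For a set $I$ of ground atoms, define a program $\db[I]$ as follows. Keep the unit clauses. For every other clause and every position in its body, include a copy in which the atoms at all other positions use fresh input predicates interpreted by $I$. Then $\db[I]\in\mathcal C_2$. Put $I_0=\emptyset$, and let $I_{j+1}$ be the least model of $\db[I_j]$, restricted to the original predicates.

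By induction, $I_j\subseteq I_{j+1}\subseteq\mbf M_{\db}$. If $I_{j+1}=I_j$, this set is closed under $\db$ and equals $\mbf M_{\db}$, so we stop.

Every atom having a proof tree with fewer than $2^j$ leaves is in $I_j$. This is vacuous for $j=0$. For the inductive step, take a tree with fewer than $2^{j+1}$ leaves. If it is a single leaf, its atom is in $I_{j+1}$. Otherwise choose a subtree of the root with the most leaves. Every other subtree has fewer than $2^j$ leaves, so its root is in $I_j$. The root of the chosen subtree is in $I_{j+1}$ by induction on height. A clause of $\db[I_j]$ now derives the root. Hence $h+2$ applications of Theorem~\ref{thm:gen} suffice.
\end{proof}

The exponent thus stays below three even when proofs have up to $2^{N^{0.3}}$ leaves.

\section{Related work and discussion}\label{sec:related}

Evaluating chain programs amounts to context-free language reachability. The cubic algorithm of \citet{Yannakakis90} was improved to $O(N^3/\log N)$ by \citet{Chaudhuri08}, and to $O(N^3(\log\log N)^2/\log^2N)$ by \citet{Majumdar26}. These bounds also cover non-linear programs. Some special languages admit essentially matrix multiplication time, which is better than Proposition~\ref{prop:clin}. Examples are the regular languages \citep{FM71} and the Dyck language with one pair of parentheses \citep{MP21}. For a linear chain program with $m$ input facts, Yannakakis's $O(mN)$ bound remains better on sparse data.

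\citet{BGKL24} conjectured that NFA acceptance needs essentially cubic time, and reduced it to context-free language reachability. \citet{Jin26} refuted the conjecture and named a polynomial speedup for the latter problem as a next step. His algorithm uses sampled backward searches in the layered graph given by the input word. Batching products with a common matrix, and testing groups of heads before scanning them, both occur in his work. Our graphs need not be layered or acyclic, and Proposition~\ref{prop:nfa} lowers his exponent for fixed alphabets. For dense automata it also improves the $O(N^{k+1})$ intersection bound of \citet{CR26}. The delayed corrections in (\ref{eq:count}) are a familiar device in dynamic matrix algorithms \citep{Sankowski04}.

Pivots, labels, random search radii and repeated shortening come from the parallel reachability algorithms of \citet{Fineman18} and \citet{JLS19}. \citet{ABPS26} observed that only about $\sqrt{n/d}$ segments arise before the relevant sets shrink to size $d$. They prune the recursion by computing transitive closures inside small pivot balls. \citet{HLMT26} obtain a trade-off of the same kind for shortest paths, as well as streaming reachability in $n^{1/3+o(1)}$ passes. Our late levels adapt this pruning. They only copy the edges of a ball, because in a sequential search explicit edges consume no rounds. The contribution here is to carry out the whole construction without listing the ground graph. Lemma~\ref{lem:search} makes this possible, with about one matrix--vector product per $d$ visited vertices, even for many overlapping searches.

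Several problems remain. We do not obtain a subcubic exponent for unrestricted non-linear chain programs, and we do not treat side literals with three or more variables. The algorithm is randomized. For $k=2$, the bound (\ref{eq:main}) cannot go below exponent $8/3$, even if $\omega=2$. Finally, the results are asymptotic, and we make no claim about practical running times.

\section{Conclusion}\label{sec:concl}

We showed that matrix multiplication gives a polynomial speedup over cubic evaluation for every fixed program in Sato's class $\Clin$, with expected time $O(N^{2.691})$. The method combines a batched search with a shortcut construction that never lists all ground clauses. It extends to the classes $\mathcal C_k$ of higher-arity linear programs, where the saving over grounding approaches a factor of $\sqrt N$ as $k$ grows.

\begin{thebibliography}{99}

\bibitem[Amanov et~al.(2026)]{ABZ26}
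A.~Amanov, M.~van den Berg and J.~Zuiddam. 2026.
Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054.

\bibitem[Ashvinkumar et~al.(2026)]{ABPS26}
V.~Ashvinkumar, A.~Bernstein, M.~Probst Gutenberg and T.~Saranurak. 2026.
Parallel reachability and shortest paths on non-sparse digraphs: near-linear work and sub-square-root depth. arXiv:2605.03892.

\bibitem[Bringmann et~al.(2024)]{BGKL24}
K.~Bringmann, A.~Gr{\o}nlund, M.~K\"unnemann and K.~G. Larsen. 2024.
The NFA acceptance hypothesis: non-combinatorial and dynamic lower bounds. \emph{TheoretiCS} 3.

\bibitem[Chaudhuri(2008)]{Chaudhuri08}
S.~Chaudhuri. 2008.
Subcubic algorithms for recursive state machines. In \emph{Proc.\ POPL}.

\bibitem[Chistikov and Rino(2026)]{CR26}
D.~Chistikov and N.~Rino. 2026.
Intersecting dense automata. arXiv:2605.20421.

\bibitem[Esparza et~al.(2010)]{EKL10}
J.~Esparza, S.~Kiefer and M.~Luttenberger. 2010.
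Newtonian program analysis. \emph{Journal of the ACM} 57(6).

\bibitem[Fineman(2018)]{Fineman18}
J.~T. Fineman. 2018.
Nearly work-efficient parallel algorithm for digraph reachability. In \emph{Proc.\ STOC}. arXiv:1711.01700.

\bibitem[Fischer and Meyer(1971)]{FM71}
M.~J. Fischer and A.~R. Meyer. 1971.
Boolean matrix multiplication and transitive closure. In \emph{Proc.\ Symposium on Switching and Automata Theory}.

\bibitem[Hoppenworth et~al.(2026)]{HLMT26}
G.~Hoppenworth, G.~Z. Li, S.~Mahabadi and J.~Tarnawski. 2026.
Semi-streaming reachability and shortest paths in $n^{1/3+o(1)}$ passes. arXiv:2611.05061.

\bibitem[Jambulapati et~al.(2019)]{JLS19}
A.~Jambulapati, Y.~P. Liu and A.~Sidford. 2019.
Parallel reachability in almost linear work and square root depth. In \emph{Proc.\ FOCS}. arXiv:1905.08841.

\bibitem[Jin(2026)]{Jin26}
C.~Jin. 2026.
A note on NFA acceptance. arXiv:2612.28350.

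\bibitem[Majumdar(2026)]{Majumdar26}
R.~Majumdar. 2026.
Beating Rytter's bound: all-pairs CFL reachability in $O(n^3(\log\log n)^2/(\log n)^2)$ time. arXiv:2611.12315.

\bibitem[Mathiasen and Pavlogiannis(2021)]{MP21}
A.~A. Mathiasen and A.~Pavlogiannis. 2021.
The fine-grained and parallel complexity of Andersen's pointer analysis. \emph{Proc.\ ACM on Programming Languages} 5 (POPL).

\bibitem[Sankowski(2004)]{Sankowski04}
P.~Sankowski. 2004.
Dynamic transitive closure via dynamic matrix inverse. In \emph{Proc.\ FOCS}.

\bibitem[Sato(2017)]{Sato17}
T.~Sato. 2017.
A linear algebraic approach to Datalog evaluation. \emph{Theory and Practice of Logic Programming} 17(3). arXiv:1608.00139.

\bibitem[Ullman and Van~Gelder(1988)]{UVG88}
J.~D. Ullman and A.~Van Gelder. 1988.
Parallel complexity of logical query programs. \emph{Algorithmica} 3.

\bibitem[Uzna\'nski(2026)]{Uznanski26}
P.~Uzna\'nski. 2026.
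Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

\bibitem[Yannakakis(1990)]{Yannakakis90}
M.~Yannakakis. 1990.
Graph-theoretic methods in database theory. In \emph{Proc.\ PODS}.

\end{thebibliography}

\end{document}
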